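\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{exa}[thm]{Example}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\outdeg}{outdeg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[Schedules for dual ascent with directed unreliable edges]
{Necessary and sufficient conditions on the schedule for asynchronous
dual ascent with unreliable directed communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
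We characterize the schedules under which Pang's dual ascent algorithm on
directed graphs converges, allowing unbounded delays and vanishing weights.
For polyhedral functions, and for a class containing the quadratic and the
strongly convex functions, the condition is that plain averaging converges
and that almost every particle of weight takes part in infinitely many
proximal steps at every node. For strongly convex functions alone, it is a
weaker infinite flow condition. Arbitrary closed convex functions are
allowed at nodes whose weights stay away from zero, which removes the delay
bound from Pang's theorem. An example in the plane shows that they cannot
be allowed at all nodes.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The nodes of a strongly connected directed graph $G=(V,E)$, with
$n=|V|\ge2$ and no loops, are to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^m}\sum_{i\in V}\Big[f_i(x)+\frac12\|x-\bar x_i\|^2\Big]
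\end{equation}
by passing messages along the edges. The functions $f_i$ are proper, closed
and convex, and their domains have a common point. When they all vanish,
\eqref{eq:problem} is the average consensus problem.

Bof, Carli and Schenato \cite{BCS} gave an asynchronous consensus algorithm
that tolerates lost messages. Pang \cite{Pang} extended it to
\eqref{eq:problem} by adding the proximal step of Dykstra's algorithm
\cite{Dyk}. The main result \cite[Theorem 3.3]{Pang} says that the dual
objective value tends to the optimal value under three assumptions: the
dual iterates are bounded, the weights of the nodes are bounded away from
zero, and every operation occurs in every window of $K$ steps. Linear
convergence for smooth $f_i$ was proved in \cite{PangLin}, again with bounds
on the weights and the delays. Other methods for this communication model,
such as \cite{TSS,SOP}, also assume bounded delays. For consensus alone,
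logarithmically growing delays are allowed in \cite{OPS}. All these
conditions on the schedule are only sufficient.

Exact conditions are known for linear averaging. They come from the tail
structure of inhomogeneous Markov chains, studied by Blackwell \cite{Bla}
and Sonin \cite{Son}, and from infinite flow properties; see Touri and
Nedi\'c \cite{TN} and Bolouki and Malham\'e \cite{BM}. We borrow from these
works the ideas of following a random particle, of viewing averaging as a
reverse martingale, and of counting crossings of a cut. On the optimization
side, Hundal and Deutsch \cite{HD} studied Dykstra's algorithm in noncyclic
orders. G\"unt\"urk and Thao \cite{GT} proved that unrestricted products of
projections onto subspaces have trajectories of finite length, and Bauschke
and Tung \cite{BT} extended this to polyhedral cones. Those three papers
concern a single iterate. Here there are many iterates, which split and
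merge, and a proximal step may act on one of arbitrarily small weight.

\subsection{Contributions of this paper}

We analyze the algorithm of \cite{Pang} under schedules in which every
operation occurs infinitely often. Conditions (M), (R) and (F) below depend
only on the schedule, and are defined in Section \ref{sec:alg}.

Our main result, Theorem \ref{thm:main}, replaces the assumptions on the
weights and the delays by a necessary and sufficient condition: averaging
converges (M), and almost every particle of weight is served infinitely
often by every node (R). It applies when each node has \emph{either} a
weight bounded away from zero \emph{or} a function whose conjugate is
differentiable on an affine domain. In particular,
\cite[Theorem 3.3]{Pang} holds with no window $K$ (Corollary
\ref{cor:pang}). The same condition is exact for polyhedral functions. For
these, nothing is assumed about the dual iterates, which we show to have
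finite length (Theorem \ref{thm:length}). For strongly convex functions,
the exact condition is the strictly weaker property (F) (Theorem
\ref{thm:strong}). Finally, Theorem \ref{thm:counter} shows that some
restriction on the functions is unavoidable when the weights vanish.

\section{Algorithm description and conditions on the schedule}
\label{sec:alg}

Each $\alpha\in V\cup E$ holds a weight $s_\alpha\ge0$ and a vector
$y_\alpha=s_\alpha x_\alpha$; the value $x_\alpha$ matters only when
$s_\alpha>0$. An edge holds what has been sent along it and not yet
received, which in \cite{BCS,Pang} is a difference of two running sums.
Each node $i$ also holds a dual variable $z_i\in\R^m$.

\begin{alg}(Dual ascent \cite{Pang})
Initially $s_i=1$, $x_i=\bar x_i$ and $z_i=0$ for $i\in V$, and the edges
are empty. Step $k\ge0$ turns state $k$ into state $k+1$ by one of the
following operations.
\begin{itemize}
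\item[$A_i$:] Divide $(s_i,y_i)$ by $\outdeg(i)+1$, and add the result to
$(s_e,y_e)$ for each edge $e$ leaving $i$.
\item[$B_{ij}$:] Add $(s_{(i,j)},y_{(i,j)})$ to $(s_j,y_j)$, and empty the
edge $(i,j)$.
\item[$C_i$:] Replace $(x_i,z_i)$ by the unique pair $(p,z^+)$ with
\begin{equation}\label{eq:C}
\Delta z:=z^+-z_i=s_i(x_i-p),\qquad z^+\in\partial f_i(p).
\end{equation}
\end{itemize}
\end{alg}

The sequence of operations is the \emph{schedule}. It is \emph{fair} if
every operation occurs infinitely often. Schedules are assumed to be fair
throughout. The schedule determines the weights $s^k_\alpha$, and node $i$
is \emph{anchored} if $\inf_k s_i^k>0$.

Let $\bar m=\frac1n\sum_i\bar x_i$. All operations preserve
\begin{equation}\label{eq:cons}
\sum_\alpha s_\alpha=n,\qquad
\sum_\alpha s_\alpha x_\alpha+\sum_i z_i=n\bar m .
\end{equation}
As is usual in consensus theory, we allow any starting time. A \emph{run}
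starts at some step $k_0$, with the weights $s^{k_0}$ and with any
$x_\alpha$, $z_i$ satisfying \eqref{eq:cons}. This includes the standard
start above. We write $k_1$ for a time by which every $C_i$ has occurred in
the run. For $k\ge k_1$, let $p_i^k$ be the point $p$ produced by the
latest $C_i$, so that $z_i^k\in\partial f_i(p_i^k)$.

Up to a constant, the objective of \eqref{eq:problem} is
$P(u)=\sum_if_i(u)+\frac n2\|u\|^2-n\langle u,\bar m\rangle$. Let $x^*$ be
its minimizer. The dual objective value of \cite{Pang} is
\[
\Val_k=\sum_if_i^*(z_i^k)+\sum_\alpha\frac{s^k_\alpha}2\|x_\alpha^k\|^2 .
\]
Put $\gamma_i(u,z)=f_i(u)+f_i^*(z)-\langle u,z\rangle\ge0$. Expanding the
squares and using \eqref{eq:cons} gives, as in \cite{GM,Pang},
\begin{equation}\label{eq:gap}
\Val_k+P(u)=\sum_i\gamma_i(u,z_i^k)
+\sum_\alpha\frac{s_\alpha^k}2\|x_\alpha^k-u\|^2 .
\end{equation}
Hence $\Val_k\ge-P(x^*)$. A run \emph{converges} if $\Val_k\to-P(x^*)$,
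which is the conclusion of \cite[Theorem 3.3]{Pang}. By \eqref{eq:gap},
convergence implies $\sum_\alpha s_\alpha^k\|x_\alpha^k-x^*\|^2\to0$. It
also implies $x_i^k\to x^*$ if $i$ is anchored, and $p_i^k\to x^*$ if $f_i$
is strongly convex.

\subsection{The particle}

The schedule defines a Markov chain $(\xi_k)$ on $V\cup E$, called the
\emph{particle}. It starts uniformly on $V$. Under $A_i$, a particle at $i$
chooses uniformly among $i$ and the edges leaving $i$. Under $B_{ij}$, a
particle at $(i,j)$ moves to $j$. In all other cases it stays put. Thus
$\PP(\xi_k=\alpha)=s_\alpha^k/n$. The particle is only a device for the
analysis; the runs are deterministic.

The particle is \emph{served by $i$} at step $k$ if this step is $C_i$ and
$\xi_k=i$. For $S\subset V$, let $\lambda_k^S=1$ if its last service before
step $k$ was by a node of $S$, and let $\lambda^S_k=0$ otherwise. Put
\[
\pi_k^S=\PP(\lambda^S_{k+1}\ne\lambda^S_k),\qquad
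\F_k=\sigma(\xi_k,\xi_{k+1},\dots),\qquad \F_\infty=\bigcap_k\F_k .
\]
Our conditions on the schedule are the following.
\begin{itemize}
\item[(M)] Every event in $\F_\infty$ has probability $0$ or $1$.
\item[(R)] Almost surely, every node serves the particle infinitely often.
\item[(F)] Almost surely the particle is served infinitely often, and
$\sum_k\pi_k^S=\infty$ for every nonempty proper subset $S$ of $V$.
\end{itemize}
Clearly (R) implies (F). The proof of Theorem \ref{thm:main} recovers the
classical fact that (M) holds exactly when all runs with zero functions
converge.

Given a run, set
\[
X_k=x^k_{\xi_k},\qquad e_k=\frac n2\,\EE\|X_{k+1}-X_k\|^2 .
\]

\begin{prop}\label{prop:descent}(Descent)
If step $k$ is of type $A$ or $B$, then
\begin{equation}\label{eq:mart}
X_{k+1}=\EE[X_k\mid\F_{k+1}].
\end{equation}
For all $k\ge k_1$ we have $\Val_k-\Val_{k+1}\ge e_k$ and
$\|z_i^{k+1}-z_i^k\|^2\le2ne_k$. In particular, $\sum_ke_k<\infty$.
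\end{prop}

\begin{proof}
At a step of type $A$ or $B$, we have
$y_\beta^{k+1}=n\EE[X_k1_{\{\xi_{k+1}=\beta\}}]$. So
$X_{k+1}=\EE[X_k\mid\xi_{k+1}]$, and the Markov property gives
\eqref{eq:mart}. By orthogonality, $\Val$ decreases by exactly $e_k$. At a
step $C_i$, we have $e_k=\frac{s_i}2\|x_i-p\|^2=\|\Delta z\|^2/(2s_i)$,
and \eqref{eq:C} gives
\[
f_i^*(z_i)-f_i^*(z^+)\ge-\langle p,\Delta z\rangle,\qquad
\frac{s_i}2\big(\|x_i\|^2-\|p\|^2\big)=\langle p,\Delta z\rangle+e_k .
\]
Add these, and recall that $\Val_k$ is bounded below.
\end{proof}

\subsection{Conditions on the functions}

Let $\tilde z_i^k$ be the projection of $z_i^k$ onto the linear space
parallel to $\aff\dom f_i$. Since $\langle z_i^k-\tilde z_i^k,\cdot\rangle$
is constant on $\dom f_i$, replacing $z_i^k$ by $\tilde z_i^k$ changes
neither $\gamma_i(\cdot,z_i^k)$ nor $\partial f_i^*(z_i^k)$. We weaken the
boundedness assumption of \cite{Pang} to
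\begin{itemize}
\item[(H)] The sequences $(\tilde z_i^k)_k$ are bounded.
\end{itemize}
This holds for every run if there is a point $u\in\bigcap_i\ri\dom f_i$.
Indeed, $f_i\le f_i(u)+1$ on a relative ball of some radius $r>0$ about
$u$, so $\gamma_i(u,z_i^k)\ge r\|\tilde z_i^k\|-1$. The left side is
bounded for $k\ge k_1$ by \eqref{eq:gap} and Proposition
\ref{prop:descent}.

We call $f$ \emph{dually smooth} if $\dom f^*$ is an affine subspace and
the restriction of $f^*$ to it is differentiable. If $R$ is the linear
space parallel to $\dom f^*$, then
\begin{equation}\label{eq:smooth}
\partial f^*(z)=g(z)+R^\perp\quad\text{for }z\in\dom f^*,
\end{equation}
with $g:\dom f^*\to R$ continuous. Examples are the convex quadratics
(including $0$), the strongly convex functions, and the strictly convex
functions with bounded domain. The last two kinds may be nonsmooth and may
include constraints.

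\section{Convergence analysis}

We first prove two lemmas. We then describe the limit of a run under any
fair schedule, and finally decide when this limit is optimal.

\subsection{Reverse martingales and a test function}

The first lemma is a standard variant of the reverse martingale theorem.

\begin{lem}\label{lem:mart}(Summable perturbations)
Let $U_k$ be integrable and $\F_k$-measurable for $k\ge a$, and let
$D_k=U_{k+1}-\EE[U_k\mid\F_{k+1}]$.
\begin{enumerate}
\item If $\sum_k\EE\|D_k\|<\infty$, then $U_k$ converges almost surely.
\item If $U_k\ge0$ is scalar and $\sum_k\EE\max(D_k,0)<\infty$, then
$(U_k)$ is uniformly integrable.
\end{enumerate}
\end{lem}

\begin{proof}
By induction, $U_k=\EE[U_b+\sum_{j=b}^{k-1}D_j\mid\F_k]$ for
$k\ge b\ge a$. In case (1), the reverse martingale theorem gives
\[
\limsup_k\big\|U_k-\EE[U_b\mid\F_\infty]\big\|
\le\EE\Big[\sum_{j\ge b}\|D_j\|\Bigm|\F_\infty\Big].
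\]
The right side tends to $0$ almost surely as $b\to\infty$, so $(U_k)$ is
almost surely Cauchy. In case (2), $0\le U_k\le\EE[Y\mid\F_k]$ for the
integrable variable $Y=U_a+\sum_j\max(D_j,0)$.
\end{proof}

The next lemma is our main tool. It provides a convex function whose
gradient is close to the identity, but collapses a neighborhood of each of
finitely many affine subspaces into that subspace.

\begin{lem}\label{lem:psi}(Test function)
Let $\mathcal L$ be a finite family of nonempty affine subspaces of $\R^m$,
and let $\eta>0$. There are $\delta>0$ and a convex $C^\infty$ function
$\psi=\frac12\|\cdot\|^2-\phi$ such that:
\begin{enumerate}
\item $\phi\ge0$, $\|\nabla\phi\|\le\eta$, and $\phi$ and each of its
derivatives are bounded.
\item If $L\in\mathcal L$ and $d(x,L)<\delta$, then $\nabla\psi(x)\in L$.
\item If $\{c\}\in\mathcal L$ and $\|x-c\|<\delta$, then
$\phi(x)=\frac12\|x-c\|^2$.
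\end{enumerate}
\end{lem}

\begin{proof}
Enlarge $\mathcal L$ so that it contains $\{0\}$ and $\R^m$ and is closed
under nonempty intersections. Choose $M\ge1$ such that
$d(x,L\cap L')\le M\max\{d(x,L),d(x,L')\}$ for all $x$ and all intersecting
members $L,L'$. Choose $r_0\in(0,\eta]$ such that disjoint members are more
than $2r_0$ apart. Put $r_j=(2M)^{-j}r_0$ and
\[
\phi_0(x)=\frac12\min_{L\in\mathcal L}
\big[d(x,L)^2+r_0^2-r_{\dim L}^2\big].
\]
Taking $L=\R^m$ shows that $0\le\phi_0<r_0^2/2$. So any $L$ attaining the
minimum has $d(x,L)<r_{\dim L}$. We claim that
\begin{equation}\label{eq:nest}
L\text{ attains the minimum at }x,\quad L'\in\mathcal L,\quad
d(x,L')\le r_m\quad\Longrightarrow\quad L\subset L'.
\end{equation}
Let $j=\dim L$. Both $L$ and $L'$ are within $r_j$ of $x$, so they meet. If
$L\not\subset L'$, then $L''=L\cap L'$ has dimension less than $j$, and
\[
d(x,L'')^2-r^2_{\dim L''}\le M^2r_j^2-4M^2r_j^2<-r_j^2 .
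\]
This contradicts the choice of $L$ and proves \eqref{eq:nest}.

The function $\frac12\|x\|^2-\frac12d(x,L)^2$ is convex, and its gradient
is the projection $\Pi_Lx$. Hence $\psi_0=\frac12\|\cdot\|^2-\phi_0$ is
convex, and for almost every $x$ we have $\nabla\psi_0(x)=\Pi_Lx$ with $L$
attaining the minimum. At such points $\|\nabla\phi_0(x)\|\le r_0$, and
$\nabla\psi_0(x)\in L'$ whenever $d(x,L')\le r_m$.

Let $\delta=r_m/4$. Take a smooth even probability density $\rho$ supported
in the ball of radius $\delta$, and put $\psi=\psi_0*\rho$. Then
$\phi=\phi_0*\rho-\kappa$, where
$\kappa=\frac12\int\|u\|^2\rho(u)\,du\le\delta^2/2$. This gives (2), and
all of (1) except $\phi\ge0$. Let $Z=\{c:\{c\}\in\mathcal L\}$. By
\eqref{eq:nest}, $\phi_0=\frac12\|\cdot-c\|^2$ within distance $4\delta$ of
$c\in Z$. So $\phi=\frac12\|\cdot-c\|^2$ within distance $3\delta$, which
gives (3). If $d(x,Z)\ge3\delta$, then
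$2\phi_0\ge\min\{4\delta^2,r_0^2-r_1^2\}=4\delta^2$ within distance
$\delta$ of $x$, and so $\phi(x)>0$.
\end{proof}

\subsection{Limits under a fair schedule}

The results of this subsection use none of (M), (R) and (F).

\begin{prop}\label{prop:flats}(Limits of the proximal points)
Suppose a run satisfies \textup{(H)}, and $f_i$ is dually smooth at every
node that is not anchored. Then there are nonempty affine subspaces $L_i$
such that, for all $i\in V$:
\begin{enumerate}
\item $z_i^{k+1}-z_i^k$ is orthogonal to $L_i-L_i$ for $k\ge k_1$.
\item $d(p_i^k,L_i)\to0$.
\item $\gamma_i(c,z_i^k)\to0$ for every $c\in L_i$.
\end{enumerate}
If $f_i$ is strongly convex, then $L_i$ is a point.
\end{prop}

\begin{proof}
Let $V_1$ be the set of anchored nodes and $V_2=V\setminus V_1$. For
$i\in V_2$, let $g_i$ and $R_i$ be as in \eqref{eq:smooth}.

\textbf{Step 1: A cluster point.} By \eqref{eq:gap}, the numbers
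$s_\alpha^k\|x_\alpha^k\|^2$ are bounded. In particular $x_i^k$ and $p_i^k$
are bounded for $i\in V_1$. Choose times $a_l\to\infty$ along which
$s^k\to\hat s$, $\tilde z_i^k\to\hat z_i$ for all $i$, and
$x_\alpha^k\to\hat x_\alpha$ whenever $\hat s_\alpha>0$. Set
\[
L_i=\{\hat x_i\}\quad(i\in V_1),\qquad
L_i=\partial f_i^*(\hat z_i)=g_i(\hat z_i)+R_i^\perp\quad(i\in V_2),
\]
and fix $c_i\in L_i$. Part (1) and the last assertion are immediate. For
$i\in V_2$, $c\in L_i$ and $z\in\dom f_i^*$, the number
$\gamma_i(c,z)=f_i^*(z)-f_i^*(\hat z_i)-\langle c,z-\hat z_i\rangle$ does
not depend on $c$. So it suffices to prove (3) for $c=c_i$.

Let $d_k$ be the largest of the numbers
\[
\|x_i^k-\hat x_i\|\quad(i\in V_1),\qquad
d(p_i^k,L_i)=\|g_i(\tilde z_i^k)-g_i(\hat z_i)\|\quad(i\in V_2).
\]
Then $d_{a_l}\to0$. Moreover, $d_{k+1}-d_k\to0$. For $i\in V_1$ this
follows from $e_k\to0$, because
$\PP(\xi_k=\xi_{k+1}=i)=\min(s_i^k,s_i^{k+1})/n$ is bounded away from zero.
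For $i\in V_2$ it follows from Proposition \ref{prop:descent} and the
uniform continuity of $g_i$ on bounded sets.

\textbf{Step 2: A local potential.} Apply Lemma \ref{lem:psi}, with
$\eta=1$, to the $L_i$ and the points $\hat x_\alpha$. Let
$I=\{i:\hat z_i\in\partial f_i(c_i)\}$, which contains $V_2$, and put
\[
\Psi_k=\sum_{i\in I}\gamma_i(c_i,z_i^k)
+\sum_\alpha s_\alpha^k\phi(x_\alpha^k)\ge0 .
\]
We have $\Psi_{a_l}\to0$. For the second sum, $\phi$ is bounded and
vanishes at each $\hat x_\alpha$. For $i\in V_2$, $f_i^*$ is continuous on
its domain. For $i\in I\cap V_1$, use
$f_i^*(\tilde z_i^k)\le f_i^*(\hat z_i)+\langle p_i^k,\tilde z_i^k-\hat z_i\rangle$
and the boundedness of $p_i^k$.

If $\Lambda$ is a Lipschitz constant of $\nabla\phi$, then
\[
n\EE\phi(X_{k+1})-n\EE\phi(X_k)
\le n\EE\langle\nabla\phi(X_{k+1}),X_{k+1}-X_k\rangle+\Lambda e_k .
\]
At a step of type $A$ or $B$, the first term on the right is zero by
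\eqref{eq:mart}. Consider a step $C_i$ with $i\in I$ and $d_{k+1}<\delta$.
Then $\nabla\psi(p)\in L_i$, so by (1) that term equals
\[
-\langle p-\nabla\psi(p),\Delta z\rangle=-\langle p-c_i,\Delta z\rangle .
\]
On the other hand, $p\in\partial f_i^*(z^+)$ gives
$\gamma_i(c_i,z^+)-\gamma_i(c_i,z_i)\le\langle p-c_i,\Delta z\rangle$. In
both cases,
\begin{equation}\label{eq:Psi}
\Psi_{k+1}\le\Psi_k+\Lambda e_k .
\end{equation}

\textbf{Step 3: Trapping.} Subdifferentials have closed graphs. So there is
$\tau_0\in(0,\delta)$ such that, for $i\notin I$, no pair $(x,z)$ with
$z\in\partial f_i(x)$ satisfies both $\|x-\hat x_i\|\le\tau_0$ and
$\|z-\hat z_i\|\le\tau_0$.

Let $l$ be large, and suppose that $d_k\le\tau_0$ for $a_l\le k\le t$. Then
no $C_i$ with $i\notin I$ occurs at a step $k\in[a_l,t)$. Indeed, the first
such step would give
\[
\|\tilde z_i^{k+1}-\hat z_i\|
\le\|\tilde z_i^{a_l}-\hat z_i\|+\sqrt{2ne_k}\le\tau_0,
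\]
while $\tilde z_i^{k+1}\in\partial f_i(x_i^{k+1})$. Hence \eqref{eq:Psi}
applies at all these steps, and
\begin{equation}\label{eq:trap}
\Psi_t\le\Psi_{a_l}+\Lambda\sum_{k\ge a_l}e_k .
\end{equation}
The right side tends to $0$ as $l\to\infty$.

Suppose that $d_k>\tau$ infinitely often, for some $\tau\in(0,\tau_0)$. Let
$t_l$ be the first such time after $a_l$. By Step 1, $d_{t_l}\to\tau$, so
\eqref{eq:trap} gives $\Psi_{t_l}\to0$. For $i\in V_1$, Lemma
\ref{lem:psi}(3) now yields $x_i^{t_l}\to\hat x_i$. For $i\in V_2$, every
cluster point $z$ of the bounded sequence $\tilde z_i^{t_l}$ has
$\gamma_i(c_i,z)=0$. Thus $c_i\in\partial f_i^*(z)$, and
$g_i(z)=g_i(\hat z_i)$ by \eqref{eq:smooth}. So $d_{t_l}\to0$, a
contradiction.

Therefore $d_k\to0$, which with fairness gives (2). For large $l$, the
argument leading to \eqref{eq:trap} now applies to every $t\ge a_l$. It
shows that $I=V$, by fairness, and that $\Psi_t\to0$. This gives (3).
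\end{proof}

\begin{prop}\label{prop:particle}(Limit along the particle)
In the setting of Proposition \ref{prop:flats}, $X_k$ converges almost
surely. If its limit is a constant $c\in\bigcap_iL_i$, then the run
converges.
\end{prop}

\begin{proof}
Fix $\eta>0$ and apply Lemma \ref{lem:psi} to the $L_i$. Since $\psi$ has
bounded third derivatives,
\[
\nabla\psi(X_k)-\nabla\psi(X_{k+1})
=\nabla^2\psi(X_{k+1})(X_k-X_{k+1})+O(\|X_k-X_{k+1}\|^2).
\]
At a step of type $A$ or $B$, the linear term has zero mean given
$\F_{k+1}$. At a late step $C_i$, we have $d(p,L_i)<\delta$, so
$\nabla\psi$ maps a neighborhood of $p$ into $L_i$. The symmetric matrix
$\nabla^2\psi(p)$ then has its range in $L_i-L_i$, and it annihilates
$x_i-p=\Delta z/s_i$. So the linear term vanishes. As $\sum e_k<\infty$,
Lemma \ref{lem:mart}(1) shows that $\nabla\psi(X_k)$ converges almost
surely. Since $\|\nabla\psi(X_k)-X_k\|\le\eta$ and $\eta$ is arbitrary, so
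does $X_k$.

Now let the limit be a constant $c\in\bigcap_iL_i$. Choose $b$ so that the
convex function $h(x)=\psi(x)-\langle c,x\rangle+b$ is at least
$\frac14\|x\|^2$. For large $k$ we have
$h(X_{k+1})\le\EE[h(X_k)\mid\F_{k+1}]$. At steps of type $A$ or $B$ this is
Jensen's inequality, and at a step $C_i$ it follows from
\[
h(x_i)-h(p)\ge\langle\nabla\psi(p)-c,x_i-p\rangle=0 .
\]
By Lemma \ref{lem:mart}(2), $\|X_k\|^2$ is uniformly integrable, so
$\EE\|X_k-c\|^2\to0$. With Proposition \ref{prop:flats}(3) and
\eqref{eq:gap}, this gives $\Val_k\to-P(c)\le-P(x^*)$. Since
$\Val_k\ge-P(x^*)$, the run converges.
\end{proof}

For polyhedral functions we use the conjugate of the test function.

\begin{thm}\label{thm:length}(Finite length)
Let all $f_i$ be polyhedral. There is a constant $N$, depending only on the
family $(f_i)$, such that every run under every fair schedule satisfies
\[
\sum_{k\ge k_1}\sum_i\|z_i^{k+1}-z_i^k\|
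\le N\big(1+\Val_{k_1}+P(x^*)\big).
\]
\end{thm}

\begin{proof}
Each $f_i^*$ is polyhedral, so the nonempty sets $\partial f_i^*(z)$ form a
finite family of polyhedra. Apply Lemma \ref{lem:psi}, with $\eta=1$, to
the affine hulls of all their nonempty faces. Let $Q$ be one of these
polyhedra, let $p\in Q$, and let $\|v\|<\delta$. We claim that
\begin{equation}\label{eq:onto}
q+v\in\partial\psi^*(p)\quad\text{for some }q\in Q .
\end{equation}
Put $T(q)=\nabla\psi(q+v)$, so that $\|T(q)-q\|\le1+\delta$. The continuous
map $q\mapsto\Pi_Q(p+q-T(q))$ takes its values in the closed ball of radius
$1+\delta$ about $p$. By Brouwer's theorem it has a fixed point $q\in Q$.
Then $\nu=p-T(q)$ is normal to $Q$ at $q$. Let $Q'$ be the face of $Q$ with
$q\in\ri Q'$. By Lemma \ref{lem:psi}(2), $T(q)\in\aff Q'$, so
$\langle\nu,T(q)-q\rangle=0$. Hence $\|\nu\|^2=\langle\nu,p-q\rangle\le0$.
Thus $\nabla\psi(q+v)=p$, which is \eqref{eq:onto}.

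Define $W_k=\sum_if_i^*(z_i^k)+n\EE\psi^*(X_k)$. Since
$0\le\psi^*-\frac12\|\cdot\|^2\le\sup\phi$,
\[
-P(x^*)\le\Val_k\le W_k\le\Val_k+n\sup\phi .
\]
Steps of type $A$ and $B$ do not increase $W_k$, by Jensen's inequality. At
a step $C_i$, apply \eqref{eq:onto} with $Q=\partial f_i^*(z^+)$. The
subgradient inequalities for $f_i^*$ and $\psi^*$ give
\[
W_k-W_{k+1}\ge-\langle q,\Delta z\rangle+s_i\langle q+v,x_i-p\rangle
=\langle v,\Delta z\rangle .
\]
Taking the supremum over $v$, we get $W_k-W_{k+1}\ge\delta\|\Delta z\|$.
Now sum over $k$.
\end{proof}

\subsection{Convergence results}

\begin{thm}\label{thm:main}(Characterization of the schedules)
For a fair schedule, the following are equivalent.
\begin{itemize}
\item[(a)] Conditions \textup{(M)} and \textup{(R)} hold.
\item[(b)] Whenever $f_i$ is dually smooth at every node that is not
anchored, every run satisfying \textup{(H)} converges.
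\item[(c)] Whenever all $f_i$ are polyhedral, every run converges.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{(a) implies (b).} By Proposition \ref{prop:particle}, $X_k$
converges almost surely. The limit is $\F_\infty$-measurable, so by (M) it
is a constant $c$. By (R), almost surely $X_k=p_i^k$ infinitely often. So
$c\in L_i$ for every $i$, by Proposition \ref{prop:flats}(2). Proposition
\ref{prop:particle} shows that the run converges.

\textbf{(a) implies (c).} By Theorem \ref{thm:length}, each $z_i^k$ has a
limit $\hat z_i$. At a step $C_i$ we have $\xi_{k+1}=\xi_k$ and
$\EE\|X_{k+1}-X_k\|=\|\Delta z\|/n$. So \eqref{eq:mart}, Lemma
\ref{lem:mart}(1) and (M) show that $X_k$ tends almost surely to a constant
$c$. By (R), $c$ is a cluster point of $(p_i^k)_k$, and hence
$\hat z_i\in\partial f_i(c)$. The polyhedral functions $f_i^*$ are
Lipschitz on their closed domains, say with constant $\ell$. Therefore
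$\gamma_i(c,z_i^k)\to0$. At a step $C_i$ after time $k_1$, Proposition
\ref{prop:descent} gives
\[
\frac{s_i}2\big(\|p\|^2-\|x_i\|^2\big)
\le f_i^*(z_i)-f_i^*(z^+)\le\ell\|\Delta z\| .
\]
With Jensen's inequality at the other steps, Lemma \ref{lem:mart}(2)
applies to $U_k=\|X_k\|^2$. So $\EE\|X_k-c\|^2\to0$, and \eqref{eq:gap}
gives $\Val_k\to-P(c)\le-P(x^*)$. The run converges.

\textbf{Each of (b) and (c) implies (a).} We take $m=1$ and use only the
zero function and the indicator function of $\{0\}$. Both are polyhedral
and dually smooth, and (H) holds for them.

Suppose (M) fails, and let $\mathcal E\in\F_\infty$ have
$0<\PP(\mathcal E)<1$. By the Markov property and L\'evy's theorem,
\begin{equation}\label{eq:levy}
\PP(\mathcal E\mid\xi_k)=\PP(\mathcal E\mid\xi_0,\dots,\xi_k)
\to1_{\mathcal E}\quad\text{almost surely and in }L^1 .
\end{equation}
So $\PP(\mathcal E\mid\xi_{k_0})$ is not constant for some $k_0$. Take all
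$f_i=0$ and $\bar m=\PP(\mathcal E)$, and start at $k_0$ with $z=0$ and
$X_{k_0}=\PP(\mathcal E\mid\xi_{k_0})$. Then
$X_k=\EE[X_{k_0}\mid\F_k]$. The covariance of $X_k$ and $1_{\mathcal E}$
therefore equals the variance of $X_{k_0}$ for all $k\ge k_0$. So $X_k$
does not tend to a constant in $L^2$, and the run does not converge.

Suppose (R) fails. There are $i$ and $k_0$ such that, with positive
probability, $i$ never serves the particle from step $k_0$ on. Let $f_i$ be
the indicator function of $\{0\}$, let the other functions be zero, and
start at $k_0$ with $z=0$ and all $x_\alpha=\bar m=1$. By induction, $X_k$
is the probability, given $\xi_k$, that $i$ has not served the particle
during $[k_0,k)$. So $\EE X_k$ does not tend to $x^*=0$.
\end{proof}

\begin{thm}\label{thm:strong}(Strongly convex functions)
A fair schedule satisfies \textup{(F)} if and only if, whenever all $f_i$
are strongly convex, every run satisfying \textup{(H)} converges.
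\end{thm}

\begin{proof}
For $S\subset V$, let $Y_k=\EE[\lambda_k^S\mid\xi_k]$. At a step of type
$A$ or $B$, we have $\pi_k^S=0$, and $Y_{k+1}=\EE[Y_k\mid\F_{k+1}]$ by the
Markov property. At a step $C_i$, we have $Y_{k+1}=1_S(i)$ on
$\{\xi_k=i\}$ and $Y_{k+1}=Y_k$ elsewhere, and
\begin{equation}\label{eq:switch}
\pi_k^S=\EE\big[1_{\{\xi_k=i\}}|1_S(i)-Y_k|\big].
\end{equation}

\textbf{Sufficiency.} By Proposition \ref{prop:flats}, $L_i=\{c_i\}$ and
$p_i^k\to c_i$. Let $c$ be one of these points, let $S=\{i:c_i=c\}$, and
suppose $S\ne V$. Take a smooth compactly supported function $\chi$ equal
to $1_S(i)$ near each $c_i$. Put
\[
U_k=\chi(X_k),\qquad
\epsilon_k=\EE\big|U_{k+1}-\EE[U_k\mid\F_{k+1}]\big|,\qquad
b_k=\EE|U_k-Y_k| .
\]
At a late step $C_i$, we have $\chi(p)=1_S(i)$ and $\nabla\chi(p)=0$.
Together with \eqref{eq:mart}, Taylor expansion at $X_{k+1}$ gives
$\epsilon_k=O(e_k)$ for all large $k$.

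At a step of type $A$ or $B$, Jensen's inequality gives
$b_{k+1}\le b_k+\epsilon_k$. At a late step $C_i$, both $U_{k+1}$ and
$Y_{k+1}$ equal $1_S(i)$ on $\{\xi_k=i\}$. So by \eqref{eq:switch},
\[
b_k-b_{k+1}=\EE\big[1_{\{\xi_k=i\}}|U_k-Y_k|\big]\ge\pi_k^S-\epsilon_k .
\]
Summing gives $\sum_k\pi_k^S<\infty$, contrary to (F). Hence all $c_i$
equal $c$. The particle is served infinitely often, so the almost sure
limit of $X_k$ is $c$. Proposition \ref{prop:particle} applies.

\textbf{Necessity.} Let $m=1$. Suppose that, with positive probability, the
particle is never served from some step $k_0$ on. Repeat the last paragraph
of the proof of Theorem \ref{thm:main}, with every $f_i$ equal to the
indicator function of $\{0\}$. This gives a run that does not converge.

Suppose instead that $N=n\sum_k\pi_k^S$ is finite for a nonempty proper
subset $S$. Take the standard start with $\bar x_i=0$ and
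\[
f_i(x)=N|x-1_S(i)|+\tfrac12|x-1_S(i)|^2 .
\]
We show by induction that $X_k=Y_k$ and $|z_i^k|\le n\sum_{j<k}\pi_j^S$.
Only a step $C_i$ needs checking. By \eqref{eq:switch}, the choice
$p=1_S(i)$ gives $|\Delta z|=n\pi_k^S$. Then
$z^+\in[-N,N]=\partial f_i(p)$, so this choice solves \eqref{eq:C}, and the
induction continues. Thus (H) holds and $p_i^k=1_S(i)$ for all $k\ge k_1$.
These points cannot all tend to $x^*$, so the run does not converge.
\end{proof}

The conditions can often be checked from the weights. Let $\sigma_i$ be the
upper limit of $s_i^k$ along the steps $k$ at which $C_i$ is performed.

\begin{prop}\label{prop:check}(A test on the weights)
Suppose $\sigma_i>0$ for all $i$. If some node is anchored, or if
$\sigma_i=n$ for some $i$, then \textup{(M)} and \textup{(R)} hold.
\end{prop}

\begin{proof}
Let $\mathcal E\in\F_\infty$ and $h_k(i)=\PP(\mathcal E\mid\xi_k=i)$. If
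$\sigma_i=n$, then by \eqref{eq:levy} a subsequence of the constants
$h_k(i)$ tends to $1_{\mathcal E}$ in probability. So $\mathcal E$ is
trivial.

If $i$ is anchored, then $\PP(\xi_k=\xi_{k+1}=i)$ is bounded away from
zero. So \eqref{eq:levy} gives $h_{k+1}(i)-h_k(i)\to0$ and
$h_k(i)(1-h_k(i))\to0$, and hence $h_k(i)$ converges. By fairness, the
successive nodes visited by the particle form a simple random walk on $G$,
so $\xi_k=i$ infinitely often almost surely. By \eqref{eq:levy},
$1_{\mathcal E}=\lim_kh_k(i)$ almost surely. This proves (M).

The event that a node $j$ serves the particle infinitely often lies in
$\F_\infty$. By Fatou's lemma its probability is at least $\sigma_j/n>0$,
so it is $1$.
\end{proof}

\begin{cor}\label{cor:pang}(No bound on the delays)
Let the $f_i$ be arbitrary closed convex functions as in
\eqref{eq:problem}.
\begin{enumerate}
\item If the schedule is fair and all nodes are anchored, then every run
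satisfying \textup{(H)} converges, and $x_i^k\to x^*$ for all $i\in V$.
\item Given any fair schedule, skip $A_i$ whenever $s_i<\frac12$. The
resulting schedule is fair and all its nodes are anchored.
\end{enumerate}
\end{cor}

\begin{proof}
Part (1) follows from Proposition \ref{prop:check} and Theorem
\ref{thm:main}. In (2), we always have $s_i\ge1/(2n)$. Let $S$ be the set
of nodes that execute $A_i$ only finitely often. For $i\in S$, the weight
$s_i$ is eventually nondecreasing and is below $\frac12$ infinitely often,
so it is eventually below $\frac12$. If $S\neq\emptyset$, the random walk
of the particle is almost surely absorbed in $S$. Then
$\sum_{i\in S}s_i^k\to n$, a contradiction.
\end{proof}

\section{Examples}

Words in the operations are read from left to right.

\begin{exa}(Random schedules)
Draw the operations independently from a fixed distribution that gives each
of them positive probability. Almost surely every finite word occurs
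infinitely often. So no node is anchored and there is no window $K$, and
\cite[Theorem 3.3]{Pang} does not apply. Cycling many times through all
operations other than $A_i$ moves nearly all the weight to $i$. Hence
$\sigma_i=n$ for all $i$, and (M) and (R) hold.
\end{exa}

\begin{exa}(The two characterizations differ)
On the cycle with two nodes, let round $t=1,2,\dots$ be the word
$C_1C_2A_1^tA_2^tB_{12}B_{21}$. The particle changes node in round $t$ with
probability $1-2^{-t}$, so almost surely it does so in all late rounds.
Thus (R) and (F) hold. The event that it begins all late even rounds at
node $1$ has probability $\frac12$ by symmetry, so (M) fails. Strongly
convex problems are solved under this schedule, although averaging can
fail.
\end{exa}

We now show that Theorem \ref{thm:main} does not extend to all closed
convex functions. In the construction, a tiny weight carries a spurious
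dual variable back and forth between two nodes. The rest of the weight is
served by a node only when that dual variable is at the other node.

\begin{thm}\label{thm:counter}(Failure for general convex sets)
On the cycle with two nodes, there are compact convex sets
$\Gamma_1,\Gamma_2\subset\R^2$ with a common interior point, data
$\bar x_1,\bar x_2$, and a fair schedule satisfying \textup{(M)} and
\textup{(R)}, with the following property. If $f_i$ is the indicator
function of $\Gamma_i$, then the run from the standard start has bounded
dual iterates and does not converge.
\end{thm}

\begin{proof}
For $w=(w',w'')$ with $w''>0$, let $\theta(w)=w'/w''$. Fix numbers
$0<\theta_1<\theta_2<\dots<\frac1{100}$ and put
$J_t=(\theta_t,\theta_{t+1})$. Let $K_i$ be the unit circle without the
points $u$ such that $u''>0$ and $\theta(u)\in J_t$ for some
$t\equiv i\pmod2$. Define
\[
\Gamma_i=\{x:\langle u,x\rangle\le1\text{ for all }u\in K_i\}.
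\]
The sets $K_i$ are compact and cover the circle. So $\Gamma_1\cap\Gamma_2$
is the unit disc, and a unit vector outside $K_i$ is interior to
$\Gamma_i$. Since $f_i^*\ge\|\cdot\|$ and $\Val$ is nonincreasing, the dual
iterates are bounded under any schedule.

Take $\bar x_1=(0,2)$ and $\bar x_2=(\frac12,-2)$, so that
$x^*=\bar m=(\frac14,0)$. We follow the sum $w=z_1+z_2$. By
\eqref{eq:cons}, $\EE X_k$ equals $x(w):=\bar m-w/2$. Begin with $C_1$,
which gives $w=w_0:=(0,1)$. Consider the open set
\[
\Omega=\{w:w''>0,\ \theta(w)<\tfrac1{100},\ \|w-w_0\|<20\,\theta(w)\}.
\]
For $w\in\Omega\cup\{w_0\}$ we have $\|w-w_0\|<\frac15$ and $\|x(w)\|<1$.
Given $\epsilon=2^{-j}\le\frac14$, let $u$ be the unit vector in the
direction of $w+\epsilon x(w)=(1-\frac\epsilon2)w+\epsilon\bar m$. Put
$\Phi_\epsilon(w)=w+\epsilon(x(w)-u)$, which is a positive multiple of $u$.
Then
\begin{equation}\label{eq:Phi}
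\|\Phi_\epsilon(w)-w\|\le2\epsilon,\qquad
\theta(\Phi_\epsilon(w))-\theta(w)
=\frac{\epsilon}{4(1-\epsilon/2)w''}\in\Big[\frac\epsilon5,\epsilon\Big].
\end{equation}
So $\Phi_\epsilon(w)\in\Omega$ as long as
$\theta(\Phi_\epsilon(w))<\frac1{100}$.

\textbf{Claim.} Consider any state with $w\in\Omega\cup\{w_0\}$ and
$\Phi_\epsilon(w)\in\Omega$, and let $\eta>0$. Some finite word containing
all operations brings $z_1+z_2$ within $\eta$ of $\Phi_\epsilon(w)$. If
$u\notin K_i$, the word can be chosen to end with a step $C_i$ at which
$s_i>2-\eta$.

To prove this, we first allow the operation $A_i^\infty=\lim_NA_i^N$, which
empties node $i$ onto its outgoing edge. The word $B_{12}A_2^\infty B_{21}$
gathers all the weight at node $1$, with value $x(w)$. Then $A_1^{j+1}$
leaves a small portion of weight $\epsilon$ at node $1$, and puts the rest
on the edge $(1,2)$. The word
\[
C_1B_{12}A_1^\infty A_2^\infty B_{12}\;
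C_2B_{21}A_2^\infty A_1^\infty B_{21}
\]
takes both portions once around the cycle without mixing them, and serves
only the small one. Repeat this word. The value $\zeta$ of the small
portion satisfies $\epsilon\zeta+z_1+z_2=\epsilon x(w)+w$ throughout. As in
Proposition \ref{prop:descent}, $(\zeta,z_1,z_2)$ is bounded and its
increments tend to zero. So at each cluster point, $\zeta$ lies in the
disc, and $z_1$ and $z_2$ are normal at $\zeta$ to $\Gamma_1$ and
$\Gamma_2$ respectively. This makes $\zeta$ the projection of
$x(w)+w/\epsilon$ onto the disc, which is $u$. Hence $\zeta\to u$ and
$z_1+z_2\to\Phi_\epsilon(w)$.

If $u\notin K_i$, then $\zeta$ is eventually interior to $\Gamma_i$, so
eventually $z_i=0$. After many repetitions, gather all the weight at node
$i$ and perform $C_i$. This last step changes nothing, because $z_i=0$ and
$x(z_1+z_2)$ lies in the disc.

Finally, replace each $A^\infty$ in the finite word obtained by $A^N$. In
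the variables $(s,y,z)$, the operations $A$ and $B$ are linear, and $C_i$
is continuous where $s_i>0$. So the final state changes arbitrarily little
when $N$ is large. This proves the Claim.

We build the schedule in stages $t=1,2,\dots$. Stage $t$ begins with
$w\in\Omega\cup\{w_0\}$ and $\theta(w)<\theta_t$. Choose $\epsilon$ smaller
than the length of $J_t$. By \eqref{eq:Phi}, finitely many applications of
$\Phi_\epsilon$ lead, within $\Omega$, to a point with $\theta\in J_t$. The
map $\Phi_\epsilon$ is continuous, and $\Omega$ and $J_t$ are open. So the
Claim gives a finite word leading to $w\in\Omega$ with $\theta(w)\in J_t$,
and ending with a step $C_i$, $i\equiv t\pmod 2$, at which $s_i>2-1/t$.

The resulting schedule is fair and has $\sigma_1=\sigma_2=2$. By
Proposition \ref{prop:check}, it satisfies (M) and (R). At the end of each
stage, $\|\EE X_k-x^*\|=\|w\|/2\ge\frac25$. By \eqref{eq:gap} and
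monotonicity, $\Val_k+P(x^*)\ge\frac4{25}$ for all $k\ge k_1$.
\end{proof}

\section{Conclusion}

For the classes of functions in Theorems \ref{thm:main} and
\ref{thm:strong}, convergence from every starting time is decided by the
path of one particle of weight, however long the delays are. For arbitrary
closed convex functions, (M) and (R) remain necessary, but they are not
sufficient when the weights vanish. We do not know an exact condition in
that case. When the relative interiors of the domains meet, the difficulty
can be avoided by the local rule in Corollary \ref{cor:pang}(2), which
gives convergence under every fair schedule.

\end{document}
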